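# A Short Proof of Golden's Theorems on the "Brain-State-in-a-Box" Neural Model

Claude

*Autonomous unpublished manuscript*

Golden (1986) proved that the Brain-State-in-a-Box (BSB) model lowers a quadratic energy at every move within its box, and that every trajectory approaches the set of equilibrium points. His hypotheses are that the weight matrix is symmetric, and that either it is positive semidefinite or the step size is less than $2/|\lambda_{\min}|$. Here both theorems are obtained, under the same hypotheses, from one identity and one passage to the limit. No preliminary lemma, projection theorem, or invariant set theorem is used. A separate final section gives an elementary proof that, under these hypotheses, each trajectory converges to a single equilibrium, which it reaches in finitely many steps if the matrix is positive semidefinite.

## THE BSB MODEL

The BSB model (Anderson, Silverstein, Ritz, & Jones, 1977) categorizes a pattern of activity in $N$ neurons by alternating linear feedback with saturation. Fix a real $N\times N$ matrix $\mathbf A$, a step size $\gamma>0$, and a saturation level $F>0$. The state $\mathbf X_k$ lies in the box $[-F,F]^N$ and evolves by

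$$\mathbf Y_k=\mathbf X_k+\gamma\mathbf A\mathbf X_k,\qquad \mathbf X_{k+1}=S(\mathbf Y_k), \tag{1}$$

where $S$ replaces each component $t$ by $\max(-F,\min(t,F))$. Write $\Gamma$ for the continuous map that takes $\mathbf X_k$ to $\mathbf X_{k+1}$. An *equilibrium point* is a fixed point of $\Gamma$. The *energy* of a state is

$$E(\mathbf X)=-\tfrac12\,\mathbf X^T\mathbf A\mathbf X. \tag{2}$$

Golden's two conditions are:

(a) $\mathbf A$ is symmetric;

(b) $\mathbf A$ is positive semidefinite, or $\gamma<2/|\lambda_{\min}|$, where $\lambda_{\min}$ is its least eigenvalue.

An initial vector outside the box enters it after one step, so the statements below about limiting behavior hold for every initial vector. The statement about energy concerns states in the box, as does Golden's proof of it. It can fail outside the box, as the case $N=1$, $\mathbf A=1$, $\mathbf X_0=2F$ shows.

### Earlier Analyses

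Golden (1986) assigns each neuron an effective step size, the ratio of its truncated move to its untruncated move. He bounds these ratios in three cases, compares two weighted sums by means of an eigenvalue estimate, and treats the two signs of $\lambda_{\min}$ separately. He then cites the Invariant Set Theorem.

The simplest earlier proof known to me regards (1) as the gradient projection method of Goldstein (1964) and Levitin and Polyak (1966); see Beck (2017, Chap. 10). That proof has five steps:

1. Identify $S$ with Euclidean projection onto the box.
2. Apply the variational inequality for projection onto a convex set.
3. Bound the curvature of $E$ to obtain a decrease proportional to the squared length of the move.
4. Use these decreases to show that the moves tend to zero.
5. Pass to a limit point.

The usual textbook hypothesis, $\gamma<2/\|\mathbf A\|$, is more restrictive than (b), but a one-sided bound in step 3 recovers Golden's range.

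The proof below keeps only step 5. The first four steps are replaced by an exact expression for the energy lost, as a sum of terms whose signs can be read off. The gain is in steps and prerequisites, and I do not claim a new principle of descent. The sign of the truncation terms is the fact that underlies both Golden's Lemma 2 and step 2. The limit argument is the classical one of LaSalle (1976) and Zangwill (1969), and it is given here in full. Positive definiteness of a shifted weight matrix was used as a stability criterion for related networks by Marcus and Westervelt (1989).

### An Energy Identity for the BSB Model

**BSB Energy Minimization Theorem.** *Assume* (a) *and* (b), *and let $\mathbf X$ lie in the box. Then $E(\Gamma(\mathbf X))\le E(\mathbf X)$, with equality if and only if $\Gamma(\mathbf X)=\mathbf X$.*

*Proof.* Put $\mathbf Y=\mathbf X+\gamma\mathbf A\mathbf X$, $\mathbf Z=S(\mathbf Y)$, and $\mathbf d=\mathbf Z-\mathbf X$. Expanding (2) by symmetry and substituting $\gamma\mathbf A\mathbf X=(\mathbf Y-\mathbf Z)+\mathbf d$ gives

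$$
\begin{aligned}
2\gamma\,[E(\mathbf X)-E(\mathbf Z)]
&=2\gamma\,\mathbf d^T\mathbf A\mathbf X+\gamma\,\mathbf d^T\mathbf A\mathbf d\\
&=2\sum_i[\mathbf Z(i)-\mathbf X(i)]\,[\mathbf Y(i)-\mathbf Z(i)]\;+\;\mathbf d^T(2\mathbf I+\gamma\mathbf A)\,\mathbf d.
\end{aligned}\tag{3}
$$

Since $\mathbf X(i)\in[-F,F]$, the truncated value $\mathbf Z(i)$ lies between $\mathbf X(i)$ and $\mathbf Y(i)$, so every product in the sum is nonnegative. Condition (b) says that $2+\gamma\lambda_{\min}>0$, that is, that $2\mathbf I+\gamma\mathbf A$ is positive definite. Hence (3) is positive unless $\mathbf d=\mathbf 0$, in which case it is zero. Q.E.D.

**BSB Asymptotic Stability Theorem.** *Assume* (a) *and* (b). *Along every trajectory, the distance from $\mathbf X_k$ to the set of equilibrium points tends to zero.*

*Proof.* Suppose that a subsequence $\mathbf X_{k_j}$ converges to $\mathbf P$. The energy never increases and $k_{j+1}\ge k_j+1$, so

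$$E(\mathbf X_{k_{j+1}})\le E(\Gamma(\mathbf X_{k_j})).$$

In the limit, $E(\mathbf P)\le E(\Gamma(\mathbf P))$, so $\mathbf P$ is an equilibrium point by the preceding theorem. If infinitely many $\mathbf X_k$ were at distance at least $\varepsilon>0$ from every equilibrium point, compactness of the box would give such a limit $\mathbf P$ with the same property, a contradiction. Q.E.D.

This completes the proof of both of Golden's theorems. Nothing below is needed for it.

### Geometric Interpretation

Identity (3) holds for any vector $\mathbf Z$, whether or not it equals $S(\mathbf Y)$. Its sum is nonnegative exactly when $\mathbf Z$ lies in the closed ball having the segment from $\mathbf X$ to $\mathbf Y$ as a diameter. Under (a) and (b), every point of this ball other than $\mathbf X$ therefore has lower energy than $\mathbf X$. The ball contains the axis-parallel rectangle with opposite corners $\mathbf X$ and $\mathbf Y$, and truncation selects a point of that rectangle.

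The strict inequality in (b) is needed. If $\gamma\mathbf A=\operatorname{diag}(3,-t)$ with $0<t\le2$, and $\mathbf X_0=(F,F)$, then

$$\mathbf X_k=\bigl(F,\,(1-t)^kF\bigr). \tag{4}$$

At $t=2$, where $\gamma=2/|\lambda_{\min}|$, the state alternates forever between two corners.

### Some Comments Regarding Convergence and Reaction Time

Approaching the set of equilibria does not by itself mean that a trajectory selects one of them. Nor does it mean that the *reaction time*, the number of steps until the state stops changing, is finite.

Convergence to a single point at a geometric rate is known for methods of this kind in quadratic programming. The proofs rest on the error bound of Luo and Tseng (1992) and the structure of the set of stationary points (Tuan, 2015; see also Cuong, Lim, & Yen, 2018), or on a Łojasiewicz inequality (Li & Pong, 2018). Forti and Tesi (2006) proved such an inequality for continuous-time networks on a hypercube.

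The argument below avoids these results by comparing each state with a limit point of the trajectory's own visits to the same face of the box. Spectral estimates on faces are a familiar device (for a recent use, see Chen, Pan, & Qi, 2026), and the final recursion is the one used in the error bound proofs. I have not seen Proposition 2 stated for the BSB model.

Assume (a) and (b), and fix a trajectory in the box. Its energies decrease to a finite limit $E_\infty$. Put

$$e_k=E(\mathbf X_k)-E_\infty,\qquad \mathbf d_k=\mathbf X_{k+1}-\mathbf X_k,\qquad \beta=\frac{2+\gamma\lambda_{\min}}{2\gamma}>0.$$

Identity (3) gives

$$\beta\,|\mathbf d_k|^2\le e_k-e_{k+1}\le e_k. \tag{5}$$

In particular, $\mathbf d_k\to\mathbf 0$.

**Lemma.** *Under* (a) *and* (b), *there is a constant $C\ge0$ such that $e_{k+1}\le C|\mathbf d_k|^2$ for all sufficiently large $k$. If $\mathbf A$ is positive semidefinite, one may take $C=0$.*

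*Proof.* Partition the box into $3^N$ faces according to whether each component equals $F$, equals $-F$, or is unsaturated. Eventually the trajectory meets only faces that it visits infinitely often. It therefore suffices to find a constant for each such face and take the largest.

Fix such a face, and let $\mathbf D$ be the diagonal matrix with 1 in its unsaturated positions and 0 elsewhere. If $\mathbf X_{k+1}$ belongs to the face, its unsaturated components were not truncated. Thus $\gamma\mathbf D\mathbf A\mathbf X_k=\mathbf D\mathbf d_k$, and so

$$\gamma\,\mathbf D\mathbf A\mathbf X_{k+1}=\mathbf D(\mathbf I+\gamma\mathbf A)\,\mathbf d_k. \tag{6}$$

Let $\mathbf P$ be a subsequential limit of the visits to this face. Then $E(\mathbf P)=E_\infty$, and (6) gives $\mathbf D\mathbf A\mathbf P=\mathbf 0$.

For any visit $\mathbf X_{k+1}$, the vector $\mathbf z=\mathbf X_{k+1}-\mathbf P$ vanishes in the saturated positions of the face. Hence $\mathbf z=\mathbf D\mathbf z$ and $\mathbf z^T\mathbf A\mathbf P=0$. With $\mathbf H=\mathbf D\mathbf A\mathbf D$, it follows that

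$$e_{k+1}=-\tfrac12\,\mathbf z^T\mathbf H\mathbf z,\qquad \mathbf H\mathbf z=\mathbf D\mathbf A\mathbf X_{k+1}.$$

Choose $c\ge0$ such that $-\lambda\le c\lambda^2$ for each of the finitely many eigenvalues $\lambda$ of $\mathbf H$. Expanding $\mathbf z$ in an orthonormal eigenbasis of $\mathbf H$ and then using (6), we obtain

$$e_{k+1}\le\frac c2\,|\mathbf H\mathbf z|^2\le\frac{c\,\|\mathbf I+\gamma\mathbf A\|^2}{2\gamma^2}\,|\mathbf d_k|^2.$$

If $\mathbf A$ is positive semidefinite, so is $\mathbf H$, and $c=0$ will do. Q.E.D.

**Proposition 1.** *Under* (a) *and* (b), *every trajectory converges to a single equilibrium point $\mathbf X_\infty$. Moreover, $|\mathbf X_k-\mathbf X_\infty|\le Kq^k$ for some $K>0$ and $0<q<1$, which may depend on the trajectory.*

*Proof.* For large $k$, the Lemma and (5) give $\beta e_{k+1}\le C(e_k-e_{k+1})$, or

$$e_{k+1}\le\frac{C}{C+\beta}\,e_k.$$

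By (5), the lengths $|\mathbf d_k|$ are then bounded by the terms of a convergent geometric series. Summing its tails gives the convergence and the rate. The limit is an equilibrium point because $\Gamma$ is continuous. Q.E.D.

**Proposition 2.** *If $\mathbf A$ is symmetric and positive semidefinite, then for every $\gamma>0$ every trajectory reaches an equilibrium point in finitely many steps.*

*Proof.* By the Lemma, $e_k=0$ for large $k$, and then $\mathbf d_k=\mathbf 0$ by (5). Q.E.D.

Conditions (a) and (b) alone do not ensure a finite reaction time, as (4) shows with $t=1/2$.
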